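# Ex Interim Persuasion in Sequential Games: Intractability under Perfect Information and Sharp Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender privately recommends a complete plan to each of several receivers, who then play an extensive-form game. Celli, Coniglio and Gatti proposed that the receivers commit before seeing their plans (*ex ante* persuasion), because the classical *ex interim* notion appears intractable. We determine how intractable it is. First, optimal *ex interim* persuasion is EXP-complete for four receivers playing a game tree with **perfect information and no chance moves**. On such trees the *ex ante* problem is polynomial for any number of receivers, so the two notions are separated unconditionally. Second, we classify every constant relaxation of the problem for every fixed number $n\ge2$ of receivers. With incentive slack $\varepsilon>0$ and approximation ratio $\alpha$, it is in P for $\alpha\le\varepsilon$, NP-complete for $\varepsilon<\alpha\le\frac n{n-1}\varepsilon$, and PSPACE-complete beyond. Without slack, every positive ratio is EXP-complete. All lower bounds use one state of nature, so they apply to optimal correlated equilibria.

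## 1 Introduction

In *Bayesian persuasion*, an informed sender steers self-interested receivers by deciding what each of them learns [17]. When the receivers go on to play a sequential game, a signal is a recommended plan for the whole game. The classical requirement, *ex interim* persuasiveness, is that each receiver wants to follow her plan after reading it [3].

Celli, Coniglio and Gatti [4] introduced this sequential model and argued for the weaker *ex ante* requirement, under which a receiver commits before reading her plan. Their reason is computational: for two receivers and an explicit prior, the *ex ante* problem can be solved by the ellipsoid method [4, 5]. Their evidence against the *ex interim* notion is the #P-hardness result of Dughmi and Xu [12], which comes from an exponentially large state space rather than from sequential play. This leaves open whether commitment is needed. One might hope to do without it when all moves are public, or by tolerating small violations of the incentive constraints and a loss in the sender's utility.

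With one state of nature, the *ex interim* problem asks for an optimal normal-form correlated equilibrium. Von Stengel and Forges [20] proved this NP-hard for two players without chance. Cheval, Horn, Paul and Shirmohammadi [7] proved PSPACE-hardness with chance moves and unboundedly many players, and withdrew a claimed extension to games without chance. Horn [15], as reported in [8], strengthened the bound for games with chance to EXP-completeness. If the objective is ignored, an $\varepsilon$-correlated equilibrium can be found in polynomial time for each constant $\varepsilon>0$ [10, 18].

**Original contributions.** We show that both hopes fail. Theorem 1 proves that optimal *ex interim* persuasion is EXP-complete on perfect-information trees with four receivers and no chance. Theorem 2 gives the complexity of every constant trade-off between slack $\varepsilon$ and ratio $\alpha$, for $n\ge2$ receivers and payoffs in $[0,1]$:

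| Parameters | Complexity |
|---|---|
| $\alpha\le\varepsilon$ | in P |
| $\varepsilon<\alpha\le\frac n{n-1}\varepsilon$ | NP-complete |
| $\alpha>\frac n{n-1}\varepsilon>0$ | PSPACE-complete |
| $\varepsilon=0$ | EXP-complete |

The first row is attained by imposing the sender's favorite outcome with probability $\varepsilon$. No improvement on this is possible unless P = NP. Matching the optimal value stays PSPACE-complete until the slack reaches $1-1/n$.

Both reductions use the fact that a receiver who declines a fair bet must be uncertain about its outcome. This idea underlies the "doubt" gadgets of [7]. There, a chance move selects a spot check that the sender cannot anticipate. In our games the sender controls all randomness, and the main task is to make the receivers' incentives enforce honest spot checks.

## 2 Persuasion with Sequential Games

A sender $S$ faces receivers $1,\dots,n$. She observes a state $\theta$ drawn from a prior $\mu_0$ on an explicitly listed set $\Theta$. Our lower bounds have $|\Theta|=1$, so they also hold in the model of [4] with independent action types.

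### 2.1 Background on EFGs

The receivers play an explicitly given extensive-form game (EFG) with perfect recall, no chance moves, and set of leaves $Z$. It has *perfect information* if all information sets are singletons. A *plan* $\sigma_i\in\Sigma_i$ chooses an action at each information set of receiver $i$. A profile $\sigma\in\Sigma=\prod_i\Sigma_i$ determines a leaf. The payoffs $u_S(\theta,\sigma)$ and $u_i(\theta,\sigma)$ are rationals in $[0,1]$ that depend on the state and that leaf.

A *signaling scheme* $\varphi$ assigns a distribution on $\Sigma$ to each state. Receiver $i$ learns only $\sigma_i$. The value of the scheme is $V(\varphi)=\mathbb E[u_S]$.

### 2.2 *Ex interim* Persuasiveness

The gain of receiver $i$ is
$$G_i(\varphi)=\max_{D:\Sigma_i\to\Sigma_i}\mathbb E\big[u_i(\theta,D(\sigma_i),\sigma_{-i})-u_i(\theta,\sigma)\big].$$
It lies in $[0,1]$, is convex in $\varphi$, and does not increase if $D$ may be randomized.

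**Definition 1.** A scheme is *$\varepsilon$-persuasive* if $G_i\le\varepsilon$ for all $i$. It is *ex interim persuasive*, or simply *persuasive*, if it is $0$-persuasive. We write $\mathrm{OPT}_\varepsilon$ for the largest value of an $\varepsilon$-persuasive scheme.

Persuasive schemes exist, since the sender can recommend a Nash equilibrium in each state.

**Definition 2.** Fix $n$ and rationals $\varepsilon\in[0,1]$, $\alpha\in(0,1]$. The promise problem $\mathrm{GAP}(n,\varepsilon,\alpha)$ takes an instance with $n$ receivers and a rational $\tau>0$. One must accept if $\mathrm{OPT}_0\ge\tau$ and reject if $\mathrm{OPT}_\varepsilon<\alpha\tau$.

Any algorithm that outputs an $\varepsilon$-persuasive scheme of value at least $\alpha\,\mathrm{OPT}_0$ solves this problem.

### 2.3 *Ex ante* Persuasiveness

**Definition 3** ([4])**.** A scheme is *ex ante persuasive* if no receiver gains from a constant map $D$.

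For two receivers and one state, an optimal such scheme can be computed in polynomial time [4, 5].

### 2.4 Comparison

*Ex interim* persuasiveness can force a plan to reveal a move that has not yet been made.

**Example 1.** *A speaker says 0 or 1. After 1, a referee accepts or vetoes. The speaker earns a prize exactly when 1 is accepted. Suppose that the sender never wants a veto to occur. If the speaker is told 1, the referee's plan must accept. If the speaker is told 0, the referee's plan must veto, or the speaker would deviate. So the referee learns the bit from her own plan, before play starts.*

## 3 Positive Results

Proofs not given in the text are in Appendix A. Under perfect information, each node off the path of play identifies the first receiver who deviated. This gives the following result, which for one state can also be derived from [21].

**Proposition 1.** *In games with perfect information, an optimal ex ante persuasive scheme can be computed in polynomial time, as a sampling procedure, for any number of receivers.*

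For *ex interim* persuasion, the NP bound below mixes $n$ schemes, each persuasive for a single receiver. The PSPACE bound runs multiplicative weights [1] in small space, in the spirit of [13].

**Lemma 1.** *For $n\ge2$, $\mathrm{GAP}(n,\varepsilon,\alpha)$ is (i) in P if $\alpha\le\varepsilon$, (ii) in NP if $\alpha\le\frac n{n-1}\varepsilon$, (iii) in PSPACE if $\varepsilon>0$, and (iv) always in EXP.*

## 4 Negative Results

From now on there is one state, and a scheme is a distribution on $\Sigma$.

### 4.1 Steady Distributions

A *process* consists of a nonempty set of *safe* strings in $\{0,1\}^N$ and a map $F:\{0,1\}^N\times\{0,1\}^2\to\{0,1\}^N$, both given by circuits. A *move* is a triple $(s,a,r)$ with $s$ safe and $a,r\in\{0,1\}$. A distribution on moves is *steady* if $r$ is unbiased given $(s,a)$ and $F(s,a,r)$ has the same law as $s$.

The process has *drift* $\delta$ if some $\Phi:\{0,1\}^N\to[-1,1]$ satisfies
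$$\tfrac12\Phi(F(s,a,0))+\tfrac12\Phi(F(s,a,1))\ge\Phi(s)+\delta\qquad\text{for all safe }s\text{ and all }a.\tag{1}$$
Taking expectations shows that positive drift excludes a steady distribution. By restarting a computation whenever it accepts, we obtain the following.

**Lemma 2.** *For each $L\in\mathrm{EXP}$, a polynomial-time map sends members of $L$ to processes with a steady distribution and non-members to processes with positive drift. For $L\in\mathrm{PSPACE}$, the drift can be taken to be the inverse of a fixed polynomial in the input length.*

### 4.2 Games with Perfect Information

Let $m\ge2$ be a power of two, and let $M_1,M_2$ be the two halves of $[m]$. Take positive integers $w_1,\dots,w_m$ and disjoint sets $W_j,T_j\subseteq M_j$ for $j=1,2$. A random string $x\in\{0,1\}^m$ is *balanced* if:

- **(B1)** $\sum_k w_kx_k=\frac12\sum_k w_k$ almost surely;
- **(B2)** for $j=1,2$ and each $t\in T_j$, the bit $x_t$ is unbiased given $x_{W_j}$.

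**Lemma 3.** *From a process one can compute such data in polynomial time, so that a balanced string exists if and only if a steady distribution exists.*

Complementing all of $x$ with probability $1/2$ preserves both conditions. If a balanced string exists, we may therefore take all its bits to be unbiased.

**Theorem 1.** *Deciding whether $\mathrm{OPT}_0\ge\tau$ is EXP-complete for four receivers, one state, and games with perfect information and no chance moves.*

In the reduction, receiver 1 plays the part of chance and selects a bit of $x$. The outside options of receiver 3 keep this choice uniform. Those of receivers 2 and 4 enforce (B1) and (B2). Example 1 makes the receivers know the bits that concern them.

*Proof.* Membership is Lemma 1(iv). By Lemmas 2 and 3, it suffices to build a game with $\mathrm{OPT}_0\ge0$ exactly when a balanced string exists. A positive affine map then brings the payoffs into $[0,1]$.

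**The game.** Take a complete binary tree with $2m$ leaves, called *sites*. From left to right they are $(1,L),(1,R),\dots,(m,L),(m,R)$, and we also number them $\nu=1,\dots,2m$. *Half $j$* consists of the sites with $k\in M_j$. Receiver 1 walks from the root to a site, one edge at a time.

At the site, a speaker says 0 or 1. After 1, a referee accepts or vetoes. Then the game ends.

- At $(k,L)$, the speaker is receiver 2 and the referee is receiver 3.
- At $(k,R)$, the speaker is receiver 3. The referee is receiver 4 if $k\in W_1\cup W_2$, and receiver 2 otherwise.

The payoffs are as follows.

| Receiver | Site | 0 | 1, accepted | 1, vetoed |
|---|---|---|---|---|
| 1 | any | $1$ | $0$ | $2$ |
| 2 | $(k,L)$ | $0$ | $w_k$ | $0$ |
| 2 | $(k,R)$ | $0$ | $0$ | $0$ |
| 3 | $(k,L)$ | $k+1$ | $k-1$ | $k-1$ |
| 3 | $(k,R)$ | $k-1$ | $k+1$ | $k-1$ |
| 4 | $(t,L)$, $t\in T_1\cup T_2$ | $\nu-1$ | $\nu+1$ | $\nu+1$ |
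| 4 | any other | $\nu$ | $\nu$ | $\nu$ |

A referee is always indifferent. A speaker is indifferent between 0 and a vetoed 1, and strictly prefers an accepted 1.

When the walk arrives at a vertex, including the root or a site, the following receivers may in turn *exit* and end the game.

| Receiver | May exit at | Her exit payoff |
|---|---|---|
| 1 | each site | $1/2$ |
| 2 | the root | $\frac1{4m}\sum_kw_k$ |
| 3 | each vertex that is not a site | the mean of $k$ over the sites below |
| 4 | each vertex except the root | the mean of $\nu$ over the sites below |

A site counts as being below itself. At an exit, all other receivers get 2. All moves are public.

For a node $v$ at which an exit is offered, let $i(v)$ be its owner and $e(v)$ her exit payoff. The sender's payoff at a leaf $z$ is
$$u_S(z)=-\mathbf 1[z\text{ is an exit or a veto}]-\sum_v\big(u_{i(v)}(z)-e(v)\big),$$
where the sum is over such nodes on the path to $z$.

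In a persuasive scheme, for every such $v$ and every plan $\sigma_{i(v)}$,
$$\mathbb E\big[(u_{i(v)}-e(v))\,\mathbf 1[\sigma_{i(v)}\text{ is recommended and }v\text{ is reached}]\big]\ge0,\tag{2}$$
since otherwise exiting at $v$ would be profitable. The value of the scheme is therefore at most 0. It equals 0 exactly when the scheme is *tight*, meaning that no exit or veto occurs and (2) always holds with equality.

**From a balanced string to a tight persuasive scheme.** Draw a balanced $x$ with unbiased bits and, independently, a uniform site. Say it lies in half $j$. Recommend the following plans, none of which ever exits.

- Receiver 1 walks to that site, with fixed choices elsewhere.
- At $(k,L)$ and $(k,R)$, receivers 2 and 3 say $x_k$ as speakers. As referees they accept if and only if $x_k=1$.
- Receiver 4 accepts at $(k,R)$, for $k\in W_j$, if and only if $x_k=1$. In the other half she always accepts.

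Receiver 1 learns nothing about $x$ and cannot provoke a veto. Every site and every exit is worth $1/2$ to her.

At the selected site, a speaker who says 1 instead of 0 is vetoed, so no speaker or referee can gain there. Given $x$, receiver 2 expects $\frac1{2m}\sum_kw_kx_k$, which is her exit payoff by (B1). Given $x$, the payoffs of receiver 3 at $(k,L)$ and $(k,R)$ average to $k$. Receiver 4 learns at most $(j,x_{W_j})$, so by (B2) she expects $\nu$ at each site $\nu$ of half $j$.

Thus each exit pays exactly its owner's best continuation value. The scheme is persuasive and tight.

**From a tight persuasive scheme to a balanced string.** Let $x_k$ and $y_k$ be the bits that the recommended plans say at $(k,L)$ and $(k,R)$. Let $x'_k$ and $y'_k$ indicate whether the referees' plans accept there. These variables are defined whether or not the site is reached.

*Step 1: at the site that is reached, the referee's plan accepts if and only if the speaker says 1.* A 1 is accepted because no veto occurs. If, with positive probability, a site were reached with the speaker told 0 and the referee's plan accepting, then the speaker would gain by always saying 1 there.

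*Step 2: the site is uniform and independent of $\sigma_3$, and $x'=y$.* Condition on a recommended plan $\sigma_3$. By tightness, at each non-site vertex reached with positive probability, receiver 3 expects exactly her exit payoff.

Suppose the children of that vertex are not sites. Their exit payoffs are distinct and average to that of the parent. Hence each child has conditional probability $1/2$. In particular, the parent of $(k,L)$ and $(k,R)$ is reached with probability $1/m$.

By Step 1, receiver 3 gets $k+1-2x'_k$ at $(k,L)$ and $k-1+2y_k$ at $(k,R)$. The expectation can equal $k$ only if $x'_k=y_k$ and the two sites are equally likely.

*Step 3: the referees' bits are unbiased.* The same averaging argument for receiver 4 shows that, given the half, the site is uniform in it and independent of $\sigma_4$. Tightness for receiver 1 shows that she expects $1/2$ from each recommended plan. So the spoken bit is unbiased given the site. Together with Step 1 and the two independence properties, this gives
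$$\Pr[x'_k=0]=\tfrac12\quad(k\in[m]),\qquad\Pr[y'_k=0\mid\text{half }j]=\tfrac12\quad(k\in W_j).$$

*Step 4: the plans also agree off the path.* Suppose receiver 1 always walks to $(k,L)$ and does not exit. An exit by someone else pays her 2. Her payoff is therefore at least
$$\mathbf 1[x_k=0]+2\cdot\mathbf 1[x_k=1,\ x'_k=0]=\mathbf 1[x'_k=0]+\mathbf 1[x_k\ne x'_k].$$
The expectation cannot exceed $1/2$, so $x_k=x'_k$ almost surely. Hence $x=x'=y$.

For $k\in W_j$, apply the same argument to the deviation that walks to $(k,R)$ whenever a site in half $j$ is recommended. It gives $y'_{W_j}=x_{W_j}$ almost surely on half $j$.

*Step 5: $x$ is balanced.* Since $x=x'$ is a function of $\sigma_3$, the site is uniform and independent of $x$. Sum the equalities (2) for receiver 2 over all her plans with a given $x$. The result is $\frac1{2m}\sum_kw_kx_k=\frac1{4m}\sum_kw_k$, which is (B1).

For $t\in T_j$, sum the equalities for receiver 4 at $(t,L)$ over all her plans with $y'_{W_j}=\xi$. By Step 4 and independence, $\mathbb E\big[(2x_t-1)\mathbf 1[x_{W_j}=\xi]\big]=0$ for every $\xi$. This is (B2). ∎

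**Corollary 1.** *For five receivers and perfect information, it is EXP-hard to distinguish $\mathrm{OPT}_0=1$ from $\mathrm{OPT}_0=0$.*

*Proof.* Add a receiver who moves first. She either stops, which pays everyone 0, or enters the game above and receives the former sender's payoff. The sender now gets 1 upon entry. If a balanced string exists, entry followed by the tight scheme is persuasive. Conversely, suppose that entry has positive probability in a persuasive scheme. Conditioned on entry, the scheme is persuasive for receivers 1–4, and the new receiver's constraint makes it tight. ∎

### 4.3 Tests with Correlated Labels

To handle slack we need a robust form of Lemma 2. A *test* has finite abelian groups $H$ of *labels* and $K$ of *coins*. Each pair $(h,k)$ specifies a question for each of two roles, and which pairs of answers are accepted. All of this is listed explicitly.

A *table* $\omega$ gives an answer to every question. Let $\mathrm{rej}(\omega_1,\omega_2,h)$ be the probability of rejection over a uniform coin.

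**Definition 4.** A test is *satisfiable* if there is a random triple $(\omega_1,\omega_2,h)$ with $\mathrm{rej}=0$ almost surely such that, for each $i$ separately, $h$ is uniform and independent of $\omega_i$.

A *$\gamma$-refutation* is a pair of functions $\chi_1,\chi_2$ with values in $[-1,1]$ such that, for all tables and labels,
$$\mathbb E_{h'\text{ uniform}}\,\chi_i(\omega_i,h')\le0,\qquad\chi_1(\omega_1,h)+\chi_2(\omega_2,h)+\mathrm{rej}(\omega_1,\omega_2,h)\ge\gamma.\tag{3}$$

The label may be correlated with the *pair* of tables, and this freedom takes the problem beyond NP. By taking expectations in (3), a refutation with $\gamma>0$ excludes satisfiability.

**Lemma 4.** *There is a constant $\gamma_0>0$ with the following property. For each language in one of the classes below, a polynomial-time map sends members to satisfiable tests and non-members to tests with:*

- *(a) for NP, a $\gamma_0$-refutation with $\chi_1=\chi_2=0$;*
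- *(b) for PSPACE, a $\gamma_0$-refutation;*
- *(c) for EXP, a $\gamma$-refutation for some $\gamma>0$.*

A *session* consists of $R$ consecutive rounds of the test. A *policy* chooses the table for each round as a function of the questions its role received earlier. Repetition confines successful cheating to a small set of labels that one of the two roles can recognize alone.

**Lemma 5.** *For all $\gamma,\delta>0$ there is $R=R(\gamma,\delta)$ such that the following holds for each test with a $\gamma$-refutation. Every policy $\pi_i$ for role $i$ has a set $X_i(\pi_i)\subseteq H^R$ of density at most $\delta$ such that, if the labels lie outside $X_1(\pi_1)\cup X_2(\pi_2)$, then all rounds accept with probability at most $\delta$ over uniform coins. If $\chi_2=0$, the sets $X_2$ are empty.*

### 4.4 Sharp Thresholds

Given a test and constants $n$, $B\ge n$ and $R$, we build a game. Each pair of receivers plays a *match* of $B$ sessions, with the lower-numbered receiver in role 1. Matches take place in a fixed order. Receivers remember their own actions and observe only what is stated below. All unspecified payoffs are 0.

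**Opening.** Each receiver $i$ privately chooses to *comply* or to *audit*. For each of her matches she also chooses:

- a *marked session* $\ell_i\in[B]$;
- for each session $j$, shares $h_i^j\in H^R$ and $k_i^j\in K^R$, and an index $b_i^j\in[B]$.

In the match between $i$ and $o$, the *true* labels and coins are $h^j=h_i^j+h_o^j$ and $k^j=k_i^j+k_o^j$. These are jointly controlled lotteries [2]. The sender could rig them by correlating the shares, and audits make this detectable.

**If all comply,** every session is played with its true labels and coins. Each receiver sees only her own questions and answers them one at a time. If all rounds of all matches accept, the sender gets 1 and each receiver gets $(n-1)/B$.

**If exactly one receiver $i$ audits,** the matches without her run as above. In her match with $o$, session $j$ has two steps.

- **(a)** She chooses $\Delta_1,\dots,\Delta_B\in H^R$ and observes $h^j+\Delta_{b_o^j}$. She may now guess $b_o^j$.
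- **(b)** If she has not guessed, she chooses $d\in K^R$. Let $\tilde k^j=k^j+d$ if $j=\ell_o$, and $\tilde k^j=k^j$ otherwise. Receiver $o$ answers her questions for $(h^j,\tilde k^j)$. The auditor observes $h^j$, $\tilde k^j$ and these answers. She may now guess $\ell_o$.

The auditor makes exactly one guess per match, at the latest in its last step. After the guess, $o$ receives her remaining questions from the true data, and the auditor is shown all true labels and coins of that match. The auditor gets 1 if at least one of her guesses is right. A complying receiver sees only her own questions and is not told about the audit.

**If several receivers audit,** the game ends.

This game has perfect recall, no chance moves, constant depth and polynomial size.

**Lemma 6.**

1. *If the test is satisfiable, then $\mathrm{OPT}_0=1$.*
2. *If it has a $\gamma$-refutation and $R=R(\gamma,B^{-3})$, then every scheme satisfies*
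$$V\le\frac1{n-1}\sum_iG_i+\frac{n+2}B.$$
*If also $n=2$ and $\chi_2=0$, then $V\le G_1+3/B$.*
3. *If $n=B=2$, $R=1$ and $\mathrm{OPT}_0>0$, then the test is satisfiable.*

*Proof.* **Part 1.** For each round of each match, draw an independent triple as in Definition 4, and split its label into two uniform shares. Draw all coin shares, indices and marked sessions uniformly and independently. Recommend complying, with these data and tables, and complete the plans in a fixed way. The value is 1, and each receiver gets $(n-1)/B$. No complying deviation earns more.

Consider an auditor $i$, and condition on all data recommended to her. Changing her own shares only translates the true data by known amounts. In her match with $o$, the following are mutually independent, and independent of the other matches: $\ell_o$, each $b_o^j$, each $k_o^j$, and each pair formed by $h_o^j$ and the tables of $o$ for session $j$. Moreover $\ell_o$, $b_o^j$, $k_o^j$ and $h_o^j$ are uniform.

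At step (a), $h^j$ is therefore uniform given her earlier observations, and it masks $b_o^j$. At step (b), $\tilde k^j$ is fresh and uniform whatever the value of $\ell_o$. By induction, her observations before the guess are independent of $\ell_o$.

So whenever she may guess, the target is uniform given her information. Each guess is right with probability $1/B$, and auditing earns at most $(n-1)/B$.

**Part 2.** Put $\delta=B^{-3}$. We give each receiver a randomized deviation, used whenever she is told to comply. She keeps her opening data but audits.

Before each session she computes the policy $\pi$ that her recommended plan would use, given the true data of her earlier matches and the data observed so far in this match. Let $X(\pi)$ be its set from Lemma 5.

At step (a) she draws the $\Delta_b$ independently and uniformly. If her observation minus $\Delta_b$ lies in $X(\pi)$ for some $b$, she guesses the first such $b$. At step (b) she acts according to her role.

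- In role 2 she takes $d=0$ and does not guess unless forced to.
- In role 1 she draws $d$ uniformly and simulates her own answers using $\pi$. If some round rejects, she guesses that the current session is the marked one.

Fix a recommended profile in which all comply and all rounds accept. In each match, *designate* the receiver in role 2 if, in the true play, the labels of some session lie in the set $X_2$ of her policy for that session. Otherwise designate the receiver in role 1. We claim that the designated receiver, deviating alone, guesses correctly in that match with probability at least $1-2/B$.

Say that a *false alarm* occurs if some $b\ne b_o^j$ passes her check at step (a). For such $b$, the point $h^j+\Delta_{b_o^j}-\Delta_b$ is uniform. False alarms thus have total probability at most $B^2\delta$. Suppose that none occurs, so that any guess at step (a) is correct.

The questions that $o$ received in earlier matches are unaffected by the audit. If the designated receiver has role 2, all sessions run on true data, and she guesses correctly at the first session whose labels lie in her set.

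If she has role 1, the sessions before $\ell_o$ run on true data and accept. Either she guesses correctly at some step (a), or she reaches step (b) of session $\ell_o$. In the latter case both policies are those of the true play, the labels lie outside $X_1\cup X_2$, and the shifted coins are uniform. By Lemma 5, some round rejects, and she guesses $\ell_o$, except with probability $\delta$. Since $B^2\delta+\delta\le2/B$, the claim follows.

Every pair contains a designated receiver, so at least $n-1$ receivers are designated in some match. The profiles considered have total probability $V$. A deviator gives up at most $(n-1)/B$. Hence
$$\sum_iG_i\ge(n-1)\Big(1-\frac2B\Big)V-\frac{n(n-1)}B,$$
which gives the first bound. If $n=2$ and $\chi_2=0$, receiver 1 is always designated, so $G_1\ge(1-2/B)V-1/B$.

**Part 3.** Take a persuasive scheme of positive value, and condition on both receivers being told to comply. A receiver who is told to comply gets 0 against an auditor, whatever she does. So no auditing rule wins with conditional probability above $\frac12\Pr[\text{all rounds accept}]$.

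A blind guess wins with probability $1/2$. Thus all rounds accept almost surely. Also, at each step of session 1, the bit that may be guessed is unbiased given the auditor's recommendation and observations, since otherwise guessing the likelier value would be profitable.

Apply this to step (a) with $(\Delta_1,\Delta_2)=(0,\Delta)$. For all $\sigma_i$, $h$ and $\Delta$,
$$\Pr[\sigma_i,\ b_o^1=1,\ h^1=h]=\Pr[\sigma_i,\ b_o^1=2,\ h^1=h-\Delta].$$
Hence $h^1$ is uniform and independent of $\sigma_i$, for each $i$.

Next apply it to step (b) for receiver 1, with $d$ uniform. The bit $\ell_2$ is independent of $(\sigma_1,h^1)$, and it is part of $\sigma_2$. So, conditioned on $\ell_2=1$, the label $h^1$ is still uniform and independent of each $\sigma_i$.

Receiver 1 can tell whether the first round rejects with her recommended answer. This never happens when $\ell_2=2$, so by unbiasedness it never happens when $\ell_2=1$. In that case the coin is uniform and independent of the profile. Conditioned on $\ell_2=1$, the two first-round tables and $h^1$ therefore satisfy Definition 4. ∎

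**Theorem 2.** *Fix $n\ge2$ and rationals $\varepsilon\in[0,1]$, $\alpha\in(0,1]$. Then $\mathrm{GAP}(n,\varepsilon,\alpha)$ is:*

1. *in P if $\alpha\le\varepsilon$;*
2. *NP-complete if $\varepsilon<\alpha\le\frac n{n-1}\varepsilon$;*
3. *PSPACE-complete if $\varepsilon>0$ and $\alpha>\frac n{n-1}\varepsilon$;*
4. *EXP-complete if $\varepsilon=0$.*

*Hardness holds with one state, no chance moves, constant depth and three payoff values.*

*Proof.* The upper bounds are Lemma 1. For hardness, take $\tau=1$ and build the game from the tests of Lemma 4. Members of the language give $\mathrm{OPT}_0=1$ by Lemma 6(1). Consider a non-member.

For item 2, use Lemma 4(a) and two receivers. Lemma 6(2) gives $\mathrm{OPT}_\varepsilon\le\varepsilon+3/B$, which is below $\alpha$ for a large constant $B$.

For item 3, use Lemma 4(b) and $n$ receivers. Then $\mathrm{OPT}_\varepsilon\le\frac n{n-1}\varepsilon+\frac{n+2}B<\alpha$ for a large constant $B$. In both cases $R=R(\gamma_0,B^{-3})$ is constant.

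For item 4, use Lemma 4(c) and two receivers. Lemma 6(3) gives $\mathrm{OPT}_0=0$.

In items 2 and 4, add $n-2$ receivers who have no moves. ∎

## 5 Discussion

On perfect-information trees, and on two-receiver games without chance, *ex ante* persuasion is polynomial while *ex interim* persuasion is EXP-complete. By the time hierarchy theorem, the latter requires time $2^{N^{\Omega(1)}}$ on inputs of size $N$. The computational case for receivers' commitment made in [4] thus holds without any complexity assumption, and Theorem 2 shows exactly how far constant slack can substitute for commitment.

Theorem 1 leaves open perfect-information games with two or three receivers. It also uses payoffs with polynomially many bits, so it does not settle the case of perfect information with constant slack.

## References

[1] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

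[2] R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] D. Bergemann, S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.

[4] A. Celli, S. Coniglio, N. Gatti. Bayesian persuasion with sequential games. arXiv:1908.00877.

[5] A. Celli, S. Coniglio, N. Gatti. Computing optimal coarse correlated equilibria in sequential games. arXiv:1901.06221.

[6] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.

[7] V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

[8] V. Cheval, F. Horn, S. Paul, M. Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897.

[9] B. Chor, O. Goldreich. On the power of two-point based sampling. *J. Complexity*, 1989.

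[10] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

[11] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[12] S. Dughmi, H. Xu. Algorithmic Bayesian persuasion. *STOC*, 2016.

[13] U. Feige, J. Kilian. Making games short. *STOC*, 1997.

[14] M. Fürer, O. Goldreich, Y. Mansour, M. Sipser, S. Zachos. On completeness and soundness in interactive proof systems. *Advances in Computing Research*, 1989.

[15] F. Horn. The threshold problem for NFCE in extensive-form games with chance is ExpTime-complete. 2026. Cited through [8].

[16] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.

[17] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[18] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

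[19] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[20] B. von Stengel, F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research*, 2008.

[21] B. H. Zhang, G. Farina, A. Celli, T. Sandholm. Optimal correlated equilibria in general-sum extensive-form games: fixed-parameter algorithms, hardness, and two-sided column-generation. arXiv:2203.07181.

## A Omitted Proofs

### Proof of Proposition 1

Fix a state. Let $y(v)$ be the probability of reaching node $v$, and $y^i(v)$ the probability that $\sigma_{-i}$ is consistent with $v$. Both equal 1 at the root, and $0\le y\le y^i$. Also $y(v)=\sum_ay(va)$. Finally, $y^i(va)=y^i(v)$ if $i$ moves at $v$, and $y^i(v)=\sum_ay^i(va)$ otherwise.

Conversely, take any solution of these constraints. Draw a path according to $y$ and recommend its actions. For a node $v$ off the path, let $i$ own its last ancestor on the path. If another receiver moves at $v$, recommend action $a$ independently with probability
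$$\frac{y^i(va)-y(va)}{y^i(v)-y(v)}.$$
If $i$ moves at $v$, or the denominator vanishes, choose arbitrarily.

For any receiver $i$, if $v$ is off the path and consistent with $\sigma_{-i}$, then $i$ owns that last ancestor. Induction from the root shows that this event has probability $y^i(v)-y(v)$. So the scheme realizes $y$ and all the $y^i$.

The objective and the *ex ante* constraints are linear in these variables, taken for all states. A violated constraint can be found by backward induction, so the ellipsoid method applies. ∎

### Proof of Lemma 1

Let $\varphi^0$ be persuasive. Let $\varphi^+$ recommend the sender's favorite profile in each state, and put $V^+=V(\varphi^+)$. If $V^+<\tau$, we may reject. Assume that $V^+\ge\tau$.

**(i)** The scheme $\varepsilon\varphi^++(1-\varepsilon)\varphi^0$ is $\varepsilon$-persuasive and has value at least $\alpha\tau$. We may therefore accept.

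**(ii)** Accept if, for each $i$, some scheme $\varphi^i$ has $G_i=0$ and value at least $\tau$. This holds when $\mathrm{OPT}_0\ge\tau$. When it holds, give each $\varphi^i$ weight $\min\{\varepsilon/(n-1),1/n\}$ and give $\varphi^0$ the rest. The mixture is $\varepsilon$-persuasive and has value at least $\alpha\tau$.

It remains to give short certificates. The condition $G_i=0$ is preserved if, for each $\sigma_i$, all joint probabilities involving $\sigma_i$ are multiplied by a nonnegative factor. Preserving the prior and the value takes $|\Theta|+1$ linear equations, so at most $|\Theta|+1$ factors need be nonzero.

Given $(\theta,\sigma_i)$, the law of $\sigma_{-i}$ matters only through its probabilities of being consistent with each leaf. By Carathéodory's theorem, $|Z|+1$ profiles suffice. The certificate is the resulting support. It is checked by linear programming, with best-response computation as the separation oracle.

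**(iii)** Put $\eta=\varepsilon/4$ and $\beta=V^+-\tau$. Let $\ell(\theta,\sigma)$ be the sender's loss relative to her favorite profile in state $\theta$. Allow only pairs $(\theta,\sigma)$ with $\eta\ell\le\beta$. On these pairs define
$$g_0=\eta\ell/\beta-\eta,\qquad g_{i,D}=u_i(\theta,D(\sigma_i),\sigma_{-i})-u_i(\theta,\sigma)-2\eta,$$
with $0/0=0$. These functions take values in $[-2,2]$.

Suppose that $\mathrm{OPT}_0\ge\tau$. By Markov's inequality, an optimal scheme uses disallowed pairs with probability at most $\eta$. Replace them by favorite profiles. The resulting scheme $\varphi^*$ has $\mathbb E_{\varphi^*}g\le0$ for all the functions $g$ above.

Let $\lambda=\eta^2/8$, and let $T$ be the least integer above $16\lceil\log_2|\Sigma|\rceil/\eta^4$. For $t=1,\dots,T$, let $\varphi_t$ choose, in each state, an allowed profile with probability proportional to $\prod_{s<t}(1-\lambda g^{(s)})$. Accept if $\mathbb E_{\varphi_t}g\le\eta^2$ for all $g$. Otherwise let $g^{(t)}$ maximize this expectation, breaking ties lexicographically. Reject after round $T$.

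If the algorithm rejects, the multiplicative-weights inequality [1], applied in each state, gives
$$T\eta^2<\sum_t\mathbb E_{\varphi_t}g^{(t)}\le\sum_t\mathbb E_{\varphi^*}g^{(t)}+4\lambda T+\frac{\ln|\Sigma|}\lambda<T\eta^2.$$
So it accepts when $\mathrm{OPT}_0\ge\tau$.

If it accepts at round $t$, then $\varphi_t$ has gains at most $3\eta$ and expected loss at most $(1+\eta)\beta$. The scheme $(1-\eta)\varphi_t+\eta\varphi^+$ is then $\varepsilon$-persuasive and has value at least $\tau$.

A value $g^{(t)}(\theta,\sigma)$ is computed by loops over states and plans, with recursive calls to $g^{(s)}$ for $s<t$. Here the best map $D$ is evaluated one argument at a time. The weights have a common denominator of polynomial length, and there are only $|\Theta|$ normalizing sums. So all numbers have polynomial length. The recursion depth is $T$, and the space is polynomial.

**(iv)** $\mathrm{OPT}_0$ is the value of a linear program of exponential size. ∎

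### Proof of Lemma 2

Consider a clocked polynomial-space machine that runs for exactly $T\ge1$ steps. At each step it reads a prover's bit $a$ and then a fair coin $r$.

Since EXP equals alternating polynomial space [6], each $L\in\mathrm{EXP}$ has such a machine: replace universal choices by coins. The best acceptance probability is 1 on members and at most $1-\beta$, for some $\beta>0$, on non-members. For $L\in\mathrm{PSPACE}$, public-coin interactive proofs with perfect completeness [14, 19] give polynomial $T$ and $\beta=1/2$.

Call all configurations safe except the rejecting ones at time $T$. Let $F$ be the transition function, extended to send each configuration at time $T$ to the initial one.

For a member, run a winning prover and take the move at a uniform time in $\{0,\dots,T\}$, using $a=0$ and a fresh coin at time $T$. This distribution is steady.

For a non-member, let $p(s)$ be the best acceptance probability from a configuration $s$ with clock $t$. Put $\Phi(s)=\beta t/(T+1)-p(s)$, and $\Phi=0$ on malformed strings. For $t<T$, the function $p$ does not increase in expectation, so (1) holds with $\delta=\beta/(T+1)$. From an accepting configuration at time $T$, the function $\Phi$ increases by at least $\beta-\beta T/(T+1)=\delta$. ∎

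### Proof of Lemma 3

Introduce Boolean variables for $s,a,r$, a bit $d$, the bit $r\oplus d$, and a string $s'$. A circuit checks that the parity bit is correct, that $s$ is safe, and that $s'$ equals $s$ if $d=0$ and $F(s,a,r)$ if $d=1$.

Express this check by integer linear equations in Boolean variables. For a gate, $z=\mathrm{NAND}(p,q)$ holds exactly when $p+q+2z-e=2$ for some bit $e$. Add a variable $z_0$ fixed to 1.

Add copies of variables, tied to the originals by equations, so that every variable has a copy and the total number $m$ is a power of two. With enough copies, we can place the following sets in their respective halves:
$$W_1=(z_0,s,a),\quad T_1=(r,d,r\oplus d),\qquad W_2=(z_0,s'),\quad T_2=(d).$$

For a random solution, (B2) with $j=1$ says that $(r,d)$ is uniform given $(s,a)$. Given this, (B2) with $j=2$ says that $s$ and $F(s,a,r)$ have the same law. So a random solution satisfying (B2) exists exactly when a steady distribution does.

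Rewrite the equations, with integer coefficients, in the signs $\hat z=2z-1$. Multiply each constant term by $\hat z_0$, and stop fixing $z_0$. The solutions of this homogeneous system are the old solutions and their complements. Each $W_j$ contains a copy of $z_0$, so complementing the string whenever $z_0=0$ preserves (B2). The equivalence therefore still holds.

Let $M$ be an integer exceeding the sum of the absolute coefficients of each equation. Add up the equations after multiplying them by distinct powers of $M$. This gives a single equation $\sum_kw_k\hat x_k=0$ with the same solutions. Every $w_k$ is nonzero, because every variable occurs in some equation. Finally, negate the variables with $w_k<0$. This preserves (B2) and turns the equation into (B1). ∎

### Proof of Lemma 4

We use two results of [11] on graphs whose edges carry constraints over a constant alphabet. Both hold for some constant $\rho\in(0,1]$.

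- **PCP theorem.** It is NP-hard to distinguish satisfiable constraint graphs from those in which every assignment violates at least a $\rho$ fraction of the edges.
- **Assignment testers.** A circuit can be converted in polynomial time into a constraint graph whose vertices include its Boolean inputs. Each satisfying input extends to a satisfying assignment. An assignment whose input part is at relative distance $d$ from the satisfying inputs violates at least a $\rho d$ fraction of the edges.

In the *edge check*, the coin selects a uniform edge and a uniform endpoint. One role is asked for the values of both ends, and the other for the value of that endpoint. The check accepts if the constraint holds and the answers agree. Its rejection probability is at least half the fraction of edges violated by the vertex answers. With a trivial label group, this proves (a).

For (b) and (c), start from the process of Lemma 2. For non-members, let $\Phi$ witness drift $\delta$.

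**Three comparisons.** For a move $x=(s,a,r)$, define
$$f_0(x)=g_0(x)=x,\qquad f_1(x)=(s,a,1-r),\quad g_1(x)=x,\qquad f_2(x)=F(x),\quad g_2(x)=s.$$
Pad all outputs to a common length. Under a steady distribution, $f_c(x)$ and $g_c(x)$ have the same law for each $c\in\mathbb F_3$.

For a non-member, put
$$\psi_0(x)=-\tfrac12\Phi(F(x))-\Phi(s),\qquad\psi_1(x)=\tfrac12\Phi(F(x)),\qquad\psi_2=\Phi.$$
Then $|\psi_c|\le3/2$. For every move, $\sum_c\psi_c(g_c(x))=0$, and $\sum_c\psi_c(f_c(x))\ge\delta$ by (1).

**Amplification.** We use pairwise independent sampling [9]. Let $\mathcal C$ be the additive group of the $3^{J+1}$ affine maps $c:\mathbb F_3^J\to\mathbb F_3$. For a tuple of moves $\mathbf x=(x_l)_{l\in\mathbb F_3^J}$, put
$$\mathbf f_c(\mathbf x)=(f_{c(l)}(x_l))_l,\qquad\mathbf g_c(\mathbf x)=(g_{c(l)}(x_l))_l,\qquad\bar\psi_c(\mathbf z)=3^{-J}\sum_l\psi_{c(l)}(z_l).$$
If the $x_l$ are independent steady moves, then $\mathbf f_c(\mathbf x)$ and $\mathbf g_c(\mathbf x)$ have the same law for every $c$.

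For a non-member, fix $\mathbf x$ and let $c$ be uniform. Then $\bar\psi_c(\mathbf f_c(\mathbf x))$ has mean at least $\delta/3$, and $\bar\psi_c(\mathbf g_c(\mathbf x))$ has mean 0. The values $c(l)$ are pairwise independent, so both variances are at most $\frac94 3^{-J}$.

We obtain functions $\Psi_c$ with values in $[0,1]$, and numbers $t\in[0,1]$ and $\gamma'>0$, such that for all $\mathbf x$,
$$\mathbb E_c\Psi_c(\mathbf f_c(\mathbf x))\ge t+\gamma',\qquad\mathbb E_c\Psi_c(\mathbf g_c(\mathbf x))\le t.\tag{4}$$

- For (c), take $J=0$, $\Psi_c=\frac12+\frac13\bar\psi_c$, $t=\frac12$ and $\gamma'=\delta/9$.
- For (b), take the least $J$ with $3^J\ge324/\delta^2$, and $\Psi_c=\mathbf 1[\bar\psi_c\ge\delta/6]$. Chebyshev's inequality gives (4) with $t=\frac14$ and $\gamma'=\frac12$.

In both cases $|\mathcal C|$ is polynomial.

**The test.** Fix an explicit binary linear code of constant relative distance $\kappa$ [16]. The *word* of $\mathbf x$ consists of $2|\mathcal C|$ blocks of equal length, which encode all the $\mathbf f_c(\mathbf x)$ and $\mathbf g_c(\mathbf x)$. Since $\mathbf f_0(\mathbf x)=\mathbf x$, a polynomial-size circuit recognizes such words. Apply the assignment tester to it.

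The questions are the vertices and edges of the resulting graph, with Boolean answers at the input vertices. The label group is $H=\mathbb Z_3\times\mathcal C$.

- On label $(0,c)$, the coin selects a uniform position in a block. Role 1 is asked for that bit of block $\mathbf f_c$, and role 2 for that bit of block $\mathbf g_c$. The answers must agree.
- On label $(i,c)$ with $i\in\{1,2\}$, run the edge check with role $i$ receiving the vertex.

A cyclic group $K$ of polynomial order supplies both kinds of random choice.

**Members.** Draw a uniform label. Draw tuples $\mathbf x_1,\mathbf x_2$, each consisting of independent steady moves, coupled as follows. On label $(0,c)$, make $\mathbf f_c(\mathbf x_1)=\mathbf g_c(\mathbf x_2)$, which is possible because the laws agree. On the other labels, make $\mathbf x_1=\mathbf x_2$.

Let $\omega_i$ answer according to a fixed satisfying extension of the word of $\mathbf x_i$. The test always accepts, and the law of each $\omega_i$ does not depend on the label.

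**Non-members.** For a table $\omega$, let $\mathbf x(\omega)$ be a tuple whose word is closest to the input part of $\omega$. Let $d(\omega)$ be the relative distance. Let $d_1(\omega,c)$ and $d_2(\omega,c)$ be the relative distances within blocks $\mathbf f_c$ and $\mathbf g_c$. Then $\mathbb E_cd_i(\omega,c)\le2d(\omega)$. Put
$$e_1(\omega,c)=d_1(\omega,c)-\kappa\big(\Psi_c(\mathbf f_c(\mathbf x(\omega)))-t\big),$$
$$e_2(\omega,c)=d_2(\omega,c)+\kappa\big(\Psi_c(\mathbf g_c(\mathbf x(\omega)))-t\big).$$

The encodings of any two strings $\mathbf z,\mathbf z'$ are at relative distance at least $\kappa(\Psi_c(\mathbf z)-\Psi_c(\mathbf z'))$. By the triangle inequality, on label $(0,c)$ we have $\mathrm{rej}\ge-e_1(\omega_1,c)-e_2(\omega_2,c)$. On label $(i,c)$ we have $\mathrm{rej}\ge\rho\,d(\omega_i)/2$.

Define
$$\chi'_i(\omega,(j,c))=\begin{cases}\rho\,e_i(\omega,c)/4&\text{if }j=0,\\-\rho\,d(\omega)/2&\text{if }j=i,\\0&\text{otherwise.}\end{cases}$$
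Then $|\chi'_i|\le1/2$, and $\chi'_1+\chi'_2+\mathrm{rej}\ge0$ on every label.

Let $\gamma=\rho\kappa\gamma'/12$. By (4), $\mathbb E_h\chi'_1\le-\gamma$ and $\mathbb E_h\chi'_2\le0$ for every table. So $(\chi'_1+\gamma,\chi'_2)$ is a $\gamma$-refutation. The constant $\gamma_0=\rho\kappa/24$ works for both (a) and (b). ∎

### Proof of Lemma 5

Let $Y_i$ be the sum, over the $R$ rounds, of $\chi_i$ evaluated at the table of role $i$ and the label of that round. It depends only on $\pi_i$, the labels and the coins.

With uniform labels and coins, the table of each round is determined before its label is drawn. By (3), each term has nonpositive conditional mean. The Azuma–Hoeffding inequality gives
$$\Pr[Y_i\ge\gamma R/3]\le e^{-\gamma^2R/18}.$$

Let $X_i(\pi_i)$ contain the label sequences for which this event has probability above $\delta/3$ over the coins. By Markov's inequality, its density is at most $3e^{-\gamma^2R/18}/\delta$. It is empty if $\chi_i=0$.

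Now fix labels outside $X_1\cup X_2$. Let $p_j$ be the rejection probability of round $j$, given the earlier coins. Since $(1-p)e^p\le1$,
$$\mathbb E\big[\mathbf 1[\text{all rounds accept}]\,e^{\sum_jp_j}\big]\le1.$$
If $Y_1,Y_2<\gamma R/3$, then (3) gives $\sum_jp_j\ge\gamma R/3$. All rounds therefore accept with probability at most $2\delta/3+e^{-\gamma R/3}$.

For $R$ large enough in terms of $\gamma$ and $\delta$, this probability and both densities are at most $\delta$. ∎
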